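# Horn Predicates with Equality Tests of Bounded Sharing: Decidable Exactly for Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Type inference for logic programs, sorted unification and the analysis of rewrite systems all describe sets of ground terms by Horn predicates. A class of predicates is useful there if conjunctions stay in the class and satisfiability can be decided. Regular tree languages have both properties. Difficulties begin when a variable is repeated in a clause head, that is, when two subterms are tested for equality.

Bogaert and Tison [5] proved decidability for tests between brothers. Barguñó et al. [3] extended this by global constraints. Deterministic reduction automata [10] allow arbitrary local tests, but only boundedly many equality tests along a branch. For tests between cousins, satisfiability is undecidable (Tommasi [20]); the proof in [18] uses terms that represent grids.

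Burghardt [6] confines repeated variables by a global congruence on paths. His clauses have at most one body atom, obtained from the head by deletions compatible with that congruence. He closes by decomposing every term, with respect to unification, into building blocks from two sets $\mathcal T_1$ and $\mathcal T_2$. The blocks in $\mathcal T_1$ are linear, and each block in $\mathcal T_2$ is a single equality test.

This suggests a question: *which finite sets $E\subset\mathcal T_2$ can be added to regular Horn programs without losing decidability?* The results above treat particular families of tests. We know of no earlier criterion for arbitrary ones.

We associate with $E$ the term graphs in which all sharing is forced by tests from $E$. Programs may use any number of coloured copies of the constructors, and there are no disequality tests. In this setting we prove the following.

- If the graphs of $E$ have bounded in-degree ("bounded sharing"), there is a dichotomy. Satisfiability is EXPTIME-complete when they have bounded treewidth, and undecidable otherwise.
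- No algorithm tells the two cases apart, even for cousin tests with in-degree at most 3.
- Every global congruence that contains a test contains two tests that together cause undecidability.
- Over a binary constructor, exactly two of the fifteen non-empty sets of cousin tests are decidable. Their graphs have unbounded treewidth, so the dichotomy needs its hypothesis on sharing.

Seese [17] showed that monadic second-order logic with edge quantifiers is undecidable on every graph class of unbounded treewidth. His proof defines a grid minor in the logic. That is not available to a Horn program, which can only check a colouring locally. A closer analogue is the conjecture of Ballier and Stein [2] that local tiling problems are decidable only on virtually free groups; Bartholdi [4] proved it for hyperbolic groups.

Our proof simulates counters by flows and never has to recognize a grid. Arithmetic by flows along spheres also appears in [4], and locally checked height functions appear in Cohen [8]. The argument depends on the graphs being finite and rooted, so it does not address the conjecture on groups.

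## 2 Overview

Let $\mathcal{CR}$ be a finite set of constructors, among them a constant and a constructor of arity at least 2. A *step* $f.i$ consists of a constructor and one of its argument positions. A *path* is a finite sequence of steps, and $t/w$ is the subterm of $t$ at the path $w$, as in [6]. If only one constructor has arguments, we write paths as words of positions.

A *test* is a pair of paths of the form $(u,v)=(w.f.i.u',\ w.f.j.v')$ with $i\ne j$, also written $u=v$. A ground term $t$ *passes* it if $t/u$ and $t/v$ exist and are equal. A *cousin test* has $|u|=|v|=2$ and different first steps. Throughout, $E$ is a finite set of tests, and $\ell\ge 2$ bounds $|u|+|v|$ for all of them.

An *$E$-program* has a finite set of colours and a copy $f^c$ of each constructor $f$ for each colour $c$. Paths ignore colours, while equality of terms respects them. Thus the alphabet is part of the input, as usual for tree automata. The clauses have the form

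$$p(s)\leftarrow q_1(x_{i_1})\wedge\dots\wedge q_k(x_{i_k})\wedge e_1(s)\wedge\dots\wedge e_r(s),\qquad s=f^c(x_1,\dots,x_n).\tag{1}$$

Here $x_1,\dots,x_n$ are distinct variables, $k,r\geq 0$, and $e_j(s)$ says that $s$ passes the test $e_j\in E$. The indices $i_1,\dots,i_k$ may repeat.

The conjunction of two predicates is defined by joining the bodies of their clauses with equal head terms. Doing this for all sets of predicates gives an ordinary nondeterministic tree automaton with tests from $E$.

$\mathrm{Sat}(E)$ is the problem whether a given predicate of a given $E$-program holds of some ground term. It is recursively enumerable.

**Definition 2.** A *term graph* is a finite acyclic directed multigraph in which every node is reachable from a root. Each node carries a constructor and has one outgoing edge for each argument position. We write $x.w$ for the node reached from $x$ along the path $w$.

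1. A *cell* is a pair $(x,(u,v))$ with $(u,v)\in E$ such that $x.u$ and $x.v$ exist and are the same node. It has *source* $x$, *sink* $x.u$, and two *sides*, traced by $u$ and $v$.
2. Let $Z$ be a set of cells. The *link* of a node $x$ is a multigraph whose vertices are the in-edges of $x$. Each cell of $Z$ with sink $x$ joins the last edges of its two sides. $Z$ is *connecting* if every node other than the root has a connected link.
3. An *$E$-graph* is a term graph with a connecting set of cells.
4. $E$ has *bounded sharing* if the in-degrees in all $E$-graphs have a common bound.

Distances and treewidth refer to the underlying undirected graph.

**Theorem 3.**

1. *If the $E$-graphs have bounded treewidth, then $\mathrm{Sat}(E)$ is EXPTIME-complete.*
2. *If, for some $\Delta$, the $E$-graphs of in-degree at most $\Delta$ have unbounded treewidth, then $\mathrm{Sat}(E)$ is $\Sigma^0_1$-complete.*

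*In particular, if $E$ has bounded sharing, $\mathrm{Sat}(E)$ is decidable if and only if the $E$-graphs have bounded treewidth.*

In the next theorem, $\mathcal{CR}$ is given together with $E$.

**Theorem 4.** *The sets $E$ whose graphs have bounded treewidth are recursively enumerable. It is undecidable, given $E$, whether $\mathrm{Sat}(E)$ is decidable. This remains so if only one constructor has arguments, all tests are cousin tests, and all $E$-graphs have in-degree at most 3.*

**Example 5.** For brother tests, all in-edges of a node come from one parent, so the treewidth is at most 1.

Now let $f$ be binary and let $e$ be the test $11=2$. The clauses

$$b(a),\qquad p(f(x,y))\leftarrow b(x)\wedge b(y),\qquad p(f(x,y))\leftarrow p(x)\wedge e(f(x,y))$$

define the Fibonacci trees. They use unboundedly many tests between non-brothers along a branch.

By Lemma 8 below, a shared node of an $\{e\}$-graph has one incoming 1-edge and one incoming 2-edge. Removing these 2-edges leaves a spanning tree, in which each removed edge joins a node to its grandparent. The treewidth is therefore at most 2, and $\mathrm{Sat}(\{e\})$ is decidable.

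Section 3 collects properties of $E$-graphs, and Section 4 treats bounded treewidth. Sections 5 and 6 prove Theorem 3.2. Section 7 completes Theorem 4, and Section 8 gives applications.

## 3 Term graphs with connected links

Inductions over a term graph proceed from the root, so that the claim is known for all proper ancestors of the current node.

**Lemma 6.** *Let $t$ be a coloured ground term. For each subterm $s$, let $F(s)\subset E$ be a set of tests passed by $s$. Then there is a coloured term graph that unfolds to $t$ and in which $\{(x,e)\mid e\in F(t_x)\}$ is a connecting set of cells. Here $t_x$ is the term unfolded from $x$.*

*Proof.* Let $\approx$ be the least equivalence on the paths of $t$ with $w.u.r\approx w.v.r$ whenever $(u,v)\in F(t/w)$. Equivalent paths lead to equal subterms, and appending a step preserves $\approx$. So the classes form a term graph that unfolds to $t$; it is acyclic because subterms shrink along edges. The stated pairs are cells.

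Any two in-edges of a node are the last edges of two equivalent paths. A replacement $w.u.r\approx w.v.r$ keeps the last edge if $r$ is non-empty, and otherwise moves it along an edge of the link. ∎

An *arc* is an edge with a direction of traversal. A *weight* is an integer function on arcs that changes sign under reversal. It is *balanced* on a cell if its sums along the two sides agree.

**Lemma 7.** *Let $g$ be balanced on all cells of a connecting set. Then there is an integer function $h$ on the nodes such that $g$ has the value $h(y)-h(x)$ on every arc from $x$ to $y$.*

*Proof.* Put $h=0$ at the root and proceed by induction. An in-edge $\epsilon$ of $y$, coming from $x$, proposes the value $h(x)+g(\epsilon)$. If $\epsilon$ ends a side of a cell, this value equals $h(\text{source})$ plus the sum along that side. So in-edges adjacent in the link propose the same value, and hence all in-edges do. ∎

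We call $h$ a *potential* of $g$. The next lemma gives a syntactic condition for bounded sharing. It is Adian's condition of having no right cycles [1], and it covers every single test whose sides end in different steps.

**Lemma 8.** *Form a multigraph on the steps in which each test joins the last steps of its sides. If it is a forest, without loops or parallel edges, then the in-edges of any node of an $E$-graph carry different steps.*

*Proof.* Use induction, and map the link of $x$ to the forest. Suppose two cells of the same test meet at a vertex of the link. This in-edge ends the same side of both, because the forest has no loops. By induction, that side can be followed backwards in only one way, so the cells coincide. The map is thus locally injective. A locally injective map from a connected graph to a forest is injective. ∎

The *level* $d(x)$ of a node is its distance from the root. A *cluster* of level $j$ consists of the nodes of level $j$ in one connected component of the subgraph induced on $\{d\ge j\}$. This is the layering partition used in [7]. The second part of the next lemma is a form of Timár's cutset argument [19].

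**Lemma 9.** *Let $G$ be an $E$-graph.*

1. *If all clusters have at most $N$ nodes, then $G$ has treewidth less than $2N$.*
2. *Any two nodes in a cluster of level $j\ge1$ are joined by an undirected path within the levels $j-\ell,\dots,j+\ell$.*

*Proof.* 1. An edge within a level lies within a cluster. For a cluster of level $j\ge1$, all adjacent nodes of level $j-1$ lie in one cluster, which we call its parent. Uniting each cluster with its parent gives the bags of a tree decomposition.

2. Let $U$ be the component of $\{d\ge j\}$ that contains the cluster. Its complement is connected, since a shortest path to the root from outside $U$ avoids $U$. The *cut edges*, between $U$ and its complement, join level $j$ to level $j-1$. Every node of the cluster lies on one.

Relate two cut edges if they lie on a common cell, and let $\Pi$ be a class of the generated equivalence. Let $g$ be $1$ on the edges of $\Pi$ traversed into $U$, and $0$ on all edges outside $\Pi$. On a cell that meets $\Pi$, the weight $g$ agrees with the differences of the indicator function of $U$. On other cells it vanishes. So $g$ is balanced and has a potential.

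This potential is constant on $U$ and on its complement, with different values. Hence $\Pi$ contains every cut edge. Two distinct nodes of the cluster are therefore joined through a chain of cells that contain cut edges. Each such cell is connected, has at most $\ell$ edges, and contains a node of level $j$. ∎

## 4 Bounded treewidth

We use Courcelle's theorem in the following form [9, 11]. A tree decomposition of bounded width is coded by a binary tree. Each vertex lists the elements of its bag, using names from a fixed finite supply, and the tuples on them. Equal names at adjacent vertices denote the same element. From a width and a monadic second-order (MSO) sentence one can compute a tree automaton that accepts exactly the codes of models of the sentence.

Represent a term graph by tuples $R_{f,F}(x,x_1,\dots,x_n)$. Such a tuple says that $x$ has constructor $f$ and children $x_1,\dots,x_n$, and that $F$ is the set of tests forming a cell with source $x$. Representing a term graph, or an $E$-graph, is an MSO property.

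Adding to each bag the children of its members turns a decomposition of the graph into one of this structure. Bag sizes grow by a factor depending only on $\mathcal{CR}$.

*Proof of Theorem 3.1.* An *annotation* gives each node $x$ a colour $c$ and a set $P_x$ of predicates, subject to one condition for each tuple $R_{f,F}(x,x_1,\dots,x_n)$. Every $q\in P_x$ must have a clause with head constructor $f^c$, whose tests lie in $F$, and whose body atoms $q'(x_i)$ satisfy $q'\in P_{x_i}$.

If $p$ occurs in an annotation, then $p$ is satisfiable, by induction from the leaves. Conversely, let $p(t)$ hold. Apply Lemma 6 with all passed tests, and let $P_x$ consist of the predicates true of $t_x$. This gives an annotated $E$-graph in which $p$ occurs. So it suffices to search among term graphs of a fixed treewidth.

One fixed automaton accepts their codes. A second guesses the annotation of the current bag, keeps it consistent between adjacent bags, checks the listed tuples, and checks that $p$ occurs. Its size is exponential in that of the program. Emptiness of the product can therefore be decided in exponential time.

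Hardness needs no tests. Intersection emptiness for tree automata is EXPTIME-hard [12]. Colours allow any ranked alphabet to be coded over $\mathcal{CR}$, and one clause of the form (1) expresses the intersection. ∎

**Lemma 10.** *Given $E$ and $k\ge1$, it is decidable whether all $E$-graphs have treewidth at most $k$.*

*Proof.* Call a node shared if its in-degree is at least 2. In an $E$-graph $G$, choose a shared node $x$ without shared proper descendants. The part below $x$ is a tree. Give each in-edge of $x$ its own copy of this tree.

The result $G'$ has fewer shared nodes. It is an $E$-graph, because no cell ending at another shared node passes through $x$. Moreover $G-x$ embeds in $G'$, so the treewidth drops by at most 1.

Repeating this step ends in a tree. Hence, if some $E$-graph has treewidth above $k$, one has treewidth exactly $k+1$. The finitely many excluded minors for treewidth at most $k$ are computable from $k$ [13]. Being an $E$-graph of treewidth above $k$ is thus effectively an MSO property, and it need only be tested on structures of a known width. ∎

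This proves the first assertion of Theorem 4.

## 5 Describing incoming edges by colours

A clause sees only the descendants of a node. Conservation of a flow also involves the incoming edges. We show that a program can prescribe these exactly, provided their number is bounded.

Let $\Lambda$ be a finite set. A *labelled graph* is a term graph with edge labels from $\Lambda$ in which the in-edges of each node have different labels. The *star* of a node consists of its constructor, the tuple of its out-labels, and the set of its in-labels. A *labelled test* is a test from $E$ with a label on each step of each side. Every cell of a labelled graph determines a labelled test.

**Lemma 11.** *From a set $\mathcal S$ of stars and a set $\mathcal R$ of labelled tests, one can compute an $E$-program and a predicate $p$ with the following property. The predicate $p$ is satisfiable if and only if some labelled graph has all its stars in $\mathcal S$ and has a connecting set of cells whose labelled tests lie in $\mathcal R$.*

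*Proof.* A *mark* is a triple $(\tau,\sigma,j)$, where $\tau\in\mathcal R$, $\sigma$ is a side of $\tau$, and $0\le j\le|\sigma|$. Write $\sigma_j=(f,i,\lambda)$ for the $j$-th step of $\sigma$ with its label. A colour is a star from $\mathcal S$ together with a set $M$ of marks, such that:

- **(a)** For each $\tau$, the set $M$ contains both or neither of the two marks with $j=0$. If it contains both, we say that $\tau$ *starts*. The same holds for the two marks with $j=|\sigma|$; if it contains both, $\tau$ *ends*.
- **(b)** If there are in-labels, the tests that end are the edges of a tree on the set of in-labels. Here $\tau$ joins the last labels of its sides.
- **(c)** Let $(\tau,\sigma,j)\in M$. If $j>0$, the label of $\sigma_j$ is an in-label. If $j<|\sigma|$ and $\sigma_{j+1}=(f,i,\lambda)$, the constructor is $f$ and the $i$-th out-label is $\lambda$.

Consider a colour with constructor $f$, marks $M$ and $i$-th out-label $\lambda$. A colour with marks $M'$ *fits* as its $i$-th child if:

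- **(d)** It has $\lambda$ as an in-label. Moreover, for each mark $(\tau,\sigma,j)$ with $j>0$ whose step $\sigma_j$ has label $\lambda$,
$$(\tau,\sigma,j)\in M'\iff \sigma_j=(f,i,\lambda)\ \text{ and }\ (\tau,\sigma,j-1)\in M.$$

For every colour $c$ with constructor $f$ and all fitting $c_1,\dots,c_n$, take a clause with head $p_c(f^c(x_1,\dots,x_n))$. Its body consists of the atoms $p_{c_i}(x_i)$ and the tests underlying those $\tau$ that start in $c$. Let $p$ be the union of the $p_c$ for which $c$ has no in-labels.

*From a graph to a term.* In each link choose a spanning tree of cells with labelled tests in $\mathcal R$. Give a node the mark $(\tau,\sigma,j)$ if it is reached after $j$ steps along side $\sigma$ of a chosen cell with labelled test $\tau$. Then (a)–(c) hold. So does (d), because an in-edge is determined by its label. The unfolded term satisfies $p$.

*From a term to a graph.* Let $p(t)$ hold. Apply Lemma 6, choosing at each subterm the tests that start in its root colour. Label the edges by the out-labels in the colours. Following the marks forwards by (c) and (d) shows that a cell chosen for $\tau$ has the labelled test $\tau$, and that $\tau$ ends at its sink.

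It remains to show that labelling is a bijection from the in-edges of each node $x$ to the in-labels of its colour. For the root, both sets are empty. For any other node, labelling maps the link of $x$ to the tree in (b). We show by induction that this map is a covering.

Let $\epsilon$ be an in-edge of $x$ with label $\lambda$. Let $\tau$ be a tree edge at $\lambda$, and let $\sigma$ be its side that ends with $\lambda$. By (d), the edge $\epsilon$ matches the last step of $\sigma$, and its origin carries the mark $(\tau,\sigma,|\sigma|-1)$.

If $|\sigma|>1$, then (c) and the induction hypothesis give that node exactly one in-edge with the label of the preceding step, and (d) applies again. Continuing backwards, we reach a uniquely determined node at which $\tau$ starts. So exactly one link edge at $\epsilon$ maps to $\tau$.

The link is connected and non-empty. A connected covering of a tree is an isomorphism, which gives the bijection. ∎

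## 6 Counters as flows

A *machine* has finitely many states and two counters ranging over $\mathbb Z$. A transition $(q,a,z,q')$ has $a\in\{-1,0,1\}^2$ and $z\in\{0,1\}^2$, with $a=0$ or $z=0$. It adds $a$ to the counters. If $z_k=1$, it *checks* that counter $k$ is zero. Every state has an idle loop with $a=z=0$. A run *accepts* if it leads from the initial state to the final state, with both counters zero at both ends.

The existence of an accepting run is $\Sigma^0_1$-complete. Indeed, halting is $\Sigma^0_1$-complete for programs that multiply and divide one positive register by constants and branch on divisibility [16, §14.2]. Each instruction of such a program is a finite choice between partial maps $\alpha j+\beta\mapsto\gamma j+\delta$, where $j\in\mathbb N$.

A machine applies such a map to counter 1 as follows. It subtracts $\beta$. Any number of times, it subtracts $\alpha$ from counter 1 and adds $\gamma$ to counter 2. It then checks counter 1, moves units back in a second loop, checks counter 2, and adds $\delta$. After halting, a last loop empties counter 1.

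**Definition 12.** A *certificate* for a machine on an $E$-graph consists of:

- weights $g_0,g_1,g_2$ of absolute value at most 1, balanced on a connecting set of cells;
- weights $\varphi_1,\varphi_2$ of absolute value at most 2, called *flows*;
- a set of *leading arcs*, each carrying a transition.

For $k=1,2$ we require:

1. At most one leading arc enters each node, and at most one leaves it. None enters the root, and one leaves it in the initial state. If one leaves any other node, one also enters it, and their states match. If one enters a node and none leaves, it ends in the final state.
2. A leading arc with transition $(q,a,z,q')$ has $g_0=1$ and $g_k=z_k$.
3. $\varphi_k=0$ wherever $g_k\ne0$.
4. The sum of $\varphi_k$ over all arcs leaving a node is $a_k$ if a leading arc with transition $(q,a,z,q')$ leaves it, and $0$ otherwise.

**Lemma 13.** *If a certificate exists on some $E$-graph, the machine has an accepting run.*

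*Proof.* Take potentials $h_0,h_1,h_2$ by Lemma 7. Following leading arcs backwards decreases $h_0$, and so ends at the root. The leading arcs therefore form one path $x_0,\dots,x_n$ from the root. Its transitions lead from the initial state to the final state.

Suppose the $j$-th transition checks counter $k$. Put
$$X=\{x\mid h_k(x)\le h_k(x_{j-1})\}.$$
By condition 2, the path meets $X$ exactly in $x_0,\dots,x_{j-1}$. Sum condition 4 over $X$. Arcs within $X$ cancel, and arcs leaving $X$ carry no flow by condition 3. So the first $j$ transitions add a total of zero to counter $k$, and the check succeeds.

Summing over all nodes shows that both counters are zero at the end. ∎

**Lemma 14.** *If the machine has an accepting run, then a certificate exists on every $E$-graph of in-degree at most $\Delta$ with a sufficiently large cluster.*

*Proof.* Let the run have $n\ge1$ transitions. Let $D$ be $\Delta$ plus the largest arity, and put $m=(n+1)(2\ell+1)$. Take a cluster with more than $nD^m$ nodes. Its level $s$ exceeds $m$, since level $s$ has at most $D^s$ nodes.

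Fix a breadth-first spanning tree of the undirected graph. In this tree, a node of level $s-m$ has at most $D^m$ descendants of level $s$. So there are tree paths $\gamma_0,\dots,\gamma_n$ from the root to the cluster that are disjoint on the levels $s-m,\dots,s$. On each level, their nodes lie in one cluster.

For $1\le i\le n$, put $j_i=s-m+i(2\ell+1)$, and call the levels $j_i-\ell,\dots,j_i+\ell$ *band $i$*. The bands are disjoint.

Let the arcs of $\gamma_0$ be leading. The arc from level $j_i$ to level $j_i+1$ carries transition $i$, and the others carry idle loops. Define $g_0,g_1,g_2$ by the potentials
$$h_0=d,\qquad h_k(x)=\#\{i\mid \text{transition } i \text{ checks counter } k \text{ and } j_i<d(x)\}.$$
These weights are balanced on all cells, and conditions 1 and 2 hold.

Fix $k$. The checks of counter $k$ cut the run into segments, each with equally many increments and decrements of that counter. Pair them within each segment. For an increment $i$ paired with a decrement $i'$, send one unit of flow along three paths in succession:

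- a simple path within band $i$, from $\gamma_0$ to $\gamma_i$, with both ends on level $j_i$;
- the part of $\gamma_i$ from level $j_i$ to level $j_{i'}$;
- a simple path within band $i'$, from $\gamma_i$ to $\gamma_0$, with both ends on level $j_{i'}$.

The first and third exist by Lemma 9.2. Let $\varphi_k$ be the sum of these unit flows. Condition 4 holds by construction. Each band and each $\gamma_i$ is used at most once, so $|\varphi_k|\le2$.

An edge with $g_k\ne0$ joins the levels $j_r$ and $j_r+1$ for a check $r$ of counter $k$. Such an $r$ is neither a member of a pair nor between the two members of one. So the edge carries no flow, which is condition 3. ∎

**Theorem 15.** *If the $E$-graphs of in-degree at most $\Delta$ have arbitrarily large clusters, then $\mathrm{Sat}(E)$ is $\Sigma^0_1$-complete.*

*Proof.* Given a machine, let an edge label consist of a number in $\{1,\dots,\Delta\}$ and the certificate data for that edge. The number serves to distinguish the in-edges of a node.

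Conditions 1–4 are conditions on stars, since the root is the only node without in-labels. Balance is a condition on labelled tests. Lemma 11 therefore gives a predicate that is satisfiable exactly if some $E$-graph of in-degree at most $\Delta$ has a certificate. By Lemmas 13 and 14, this holds exactly if the machine has an accepting run. ∎

Together with Lemma 9.1, this proves Theorem 3.2.

## 7 Tests from tilings

A Wang tile $\theta$ has four side values $\mathrm{top}(\theta)$, $\mathrm{bottom}(\theta)$, $\mathrm{left}(\theta)$ and $\mathrm{right}(\theta)$ in a finite set $B$. Lukkarila [14] proved that tileability of the plane is undecidable even for tile sets in which any two adjacent sides determine the tile. Fix such a set. Michaliszyn [15] uses tilings in a similar way to show that decidability of elementary modal logics is undecidable.

The *states* are the elements of $B$ and a new symbol $*$. The *signals* are the elements of $B\times B$. There are two kinds of *moves* $\mu$, each with its own letters:

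| move $\mu$ | input | left signal $l(\mu)$ | right signal $r(\mu)$ | letters | states of the odd letters |
|---|---|---|---|---|---|
| tile move $(\theta,b)$, $b\in B$ | $\mathrm{top}(\theta)$ | $(\mathrm{left}(\theta),b)$ | $(\mathrm{right}(\theta),b)$ | $\mu_0,\mu_1,\mu_2$ | $\mu_1$: $\mathrm{bottom}(\theta)$ |
| end move $(c,b)\in B\times B$ | $*$ | $(c,b)$ | none | $\mu_0,\dots,\mu_3$ | $\mu_1$: $b$; $\mu_3$: $*$ |

A move is determined by its input and its left signal. A tile move is also determined by its input and its right signal.

Take a constant and one constructor whose argument positions are the letters and the signals. For each odd letter $\mu_i$ and each move $\nu$ whose input is the state of $\mu_i$, let $E$ contain the *left test* and, if $\nu$ is a tile move, the *right test*:

$$\mu_{i-1}.\,l(\nu)=\mu_i.\,\nu_0,\qquad\qquad \mu_{i+1}.\,r(\nu)=\mu_i.\,\nu_2 .$$

**Lemma 16.** *All $E$-graphs have in-degree at most 3. They have bounded treewidth if and only if the tiles do not tile the plane.*

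*Proof. In-degree.* No test ends in an odd letter or in the letter $\mu_2$ of an end move. A node entered by such a letter therefore has in-degree 1. We show by induction that every other link is part of a path

$$\text{2-edge}\ \text{---}\ \text{signal edge}\ \text{---}\ \text{0-edge},$$

where an $i$-edge is an edge with a letter $\nu_i$.

Every cell joins a signal edge to a 0-edge or a 2-edge. That 0-edge or 2-edge determines the cell, because its origin is entered by an odd letter and so has only one in-edge.

Now consider a signal edge with origin $y$. By induction, $y$ has at most one in-edge whose letter has a successor in its move. A left test must enter $y$ by this edge. This fixes the source of the cell and the input of $\nu$, and the signal then fixes $\nu$. So the signal edge ends at most one cell of a left test. The same argument, with predecessors, applies to right tests. The claim follows.

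*Large treewidth gives a tiling.* Call $x.\mu_{i+1}$ the *right neighbour* of $x.\mu_i$. By the above, each node has at most one neighbour on each side. Call the components of this relation *rows*.

All tests preserve length, so by Lemma 7 every edge increases the level by 1. Neighbours have a common parent, and the two middle nodes of a cell are neighbours. As links are connected, all parents of the nodes of a row lie in one row. As in Lemma 9.1, bounded rows therefore imply bounded treewidth.

Nodes entered by odd letters have states, and they make up every second node of a row. Let $z_1,\dots,z_N$ be consecutive nodes of this kind, with $N\ge4$. Let $z_i$ be entered from $x_i$ by a letter of the move $\mu^i$. An end move terminates its row, so $\mu^1,\dots,\mu^{N-2}$ are tile moves.

For $i\le N-3$, the node between $z_i$ and $z_{i+1}$ has a 2-edge from $x_i$ and a 0-edge from $x_{i+1}$. Its link is thus the whole path displayed above. Its two cells show that:

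- $x_i$ and $x_{i+1}$ are consecutive nodes with states;
- these states are the inputs of $\mu^i$ and $\mu^{i+1}$;
- $r(\mu^i)=l(\mu^{i+1})$.

We obtain a correct strip of $N-2$ tiles. Their bottoms are the states of the $z_i$, and their tops are the states of the $x_i$. Repeat the argument with $x_1,\dots,x_{N-2}$. Starting from $N=3k$, with $k\ge 2$, gives a tiled $k\times k$ square. By compactness, unbounded rows imply a tiling of the plane.

*A tiling gives large treewidth.* Let $\theta_{k,i}$ be the tile in row $k$ and column $i$, with rows numbered downwards. On level $k\ge1$ we build a row
$$y_0,z_1,y_1,\dots,z_k,y_k,z_{k+1}$$
in which $z_i$ has state $\mathrm{top}(\theta_{k,i})$ for $i\le k$, and $z_{k+1}$ has state $*$. For $k=1$, take the children of the root under an end move with $b=\mathrm{top}(\theta_{1,1})$.

To continue, put $b=\mathrm{top}(\theta_{k+1,k+1})$. For $i\le k$, let $\nu^i$ be the tile move $(\theta_{k,i},b)$. Let $\nu^{k+1}$ be the end move $(\mathrm{right}(\theta_{k,k}),b)$. The next row consists of the nodes

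$$y'_{i-1}=y_{i-1}.\,l(\nu^i)=z_i.\nu^i_0,\qquad z'_i=z_i.\nu^i_1,\qquad y'_i=z_i.\nu^i_2\qquad(1\le i\le k+1)$$

and $z'_{k+2}=z_{k+1}.\nu^{k+1}_3$. Stop at some level, put constants there, and fill all unused positions with fresh constant nodes.

The cells at the parents of the $z_i$ connect all links, so this is an $E$-graph. The paths $y'_0,z_1,y'_1,z_2,\dots$ for successive $k$ are disjoint, and their corresponding nodes are adjacent. These graphs therefore contain arbitrarily large grids. ∎

By Theorem 3, $\mathrm{Sat}(E)$ is decidable exactly if the tiles do not tile the plane. This completes the proof of Theorem 4.

## 8 Cousins and global congruences

Except in Theorem 18, $\mathcal{CR}$ now consists of a constant and one binary constructor. Theorem 15 first gives undecidability for cousins of every degree by a counting argument.

**Theorem 17.** *Let $u$ and $v$ have the same length $m\ge2$, different first letters and different last letters. Then $\mathrm{Sat}(\{u=v\})$ is undecidable.*

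*Proof.* Apply Lemma 6 to the complete binary tree of height $n$, with all passed tests. The in-degree is at most 2 by Lemma 8, and the level of a node is the length of its paths.

Remove the levels one after another, starting at the root. The two children of a removed node remain connected through the cell at that node. So each level $s\le n-m$ is a single cluster.

Let $N_s$ be the size of level $s$, with $N_s=0$ for $s<0$. For $s\ge1$, this level receives $2N_{s-1}$ edges and contains the sinks of $N_{s-m}$ cells. Since links are connected,
$$N_s\ge2N_{s-1}-N_{s-m}.$$
As $m\ge2$, induction gives $N_s>N_{s-1}$. The clusters are thus unbounded, and Theorem 15 applies. ∎

A global congruence in the sense of [6] is closed under appending the same path to both members of a pair. Such a congruence does not secure decidability on its own, without the restrictions that [6] puts on clause bodies.

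**Theorem 18.** *For every test $(u,v)$, the problem $\mathrm{Sat}(\{u.u=v.u,\ u.v=v.v\})$ is undecidable. Hence every global congruence that contains a test contains two tests that together are undecidable.*

*Proof.* Take the nodes $(i,j)\in\mathbb N^2$ with $i+j\le n$, and let those with $i+j=n$ be constants. Every other node has the children $(i+1,j)$ and $(i,j+1)$, in this order if $i$ is even and in the opposite order if $i$ is odd. Each unit square is then a cell for $11=21$ or for $12=22$, and these cells connect all links.

Replace each inner node by the tree spanned by $u$ and $v$, with $u$ leading to its first child and $v$ to its second. Fill the unused positions with fresh constant nodes. The results are $E$-graphs for the two stated tests. They have in-degree at most 2 and arbitrarily large grid minors, so Theorem 3.2 applies. ∎

The next theorem shows that bounded sharing cannot be omitted from the last sentence of Theorem 3.

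**Theorem 19.** *For $E=\{11=21\}$, the $E$-graphs have unbounded treewidth, but $\mathrm{Sat}(E)$ is decidable.*

*Proof.* Take the nodes $(i,j)\in\mathbb N^2$ with $i+j\le2m$, and constants on the last level. Put
$$(i,j).1=(i+j+1,0),\qquad (i,j).2=(i,j+1).$$
The cell at $(i,j)$ joins the 1-edge from $(i,j+1)$ to the 1-edge from $(i+j+1,0)$. So all links are connected. Each of the $m$ paths $\{(i,j)\mid j\ge1\}$, $i<m$, is adjacent to each of the nodes $(m+1,0),\dots,(2m,0)$. This gives $K_{m,m}$ as a minor.

For decidability, add to the program a predicate that holds exactly of the non-constant terms. Demand it of both arguments in every clause that contains the test; this changes no extension. Call a family $\mathcal P$ of sets of predicates *solvable* if there are terms $t_P$, $P\in\mathcal P$, such that $t_P$ satisfies all of $P$ and all non-constant $t_P$ have the same first argument.

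An *expansion* of $\mathcal P$ chooses a coloured constructor for each $P$, and a clause with that head constructor for each predicate in $P$. If only constants are chosen, it has no subgoals. Otherwise, let $A$ collect the predicates demanded of $x_1$ by all chosen clauses. Let $B_P$ collect those demanded of $x_2$ by the clauses for $P$. The subgoals are:

- the family consisting of $A$ and of all $B_P$ such that a clause chosen for $P$ contains the test;
- the family $\{B_P\}$ for each other $P$ with a binary constructor.

Solutions of the subgoals give a solution of $\mathcal P$, with $t_P=f^c(t_A,t_{B_P})$ in the binary case. Conversely, a solution of $\mathcal P$ gives an expansion whose subgoals have solutions of smaller maximal height. If a set of predicates arises several times in the first subgoal, any one of its terms serves.

The solvable families are thus the least fixed point of computable rules on a finite set. Finally, $p$ is satisfiable exactly if $\{\{p\}\}$ is solvable. ∎

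**Corollary 20.** *Let $E$ be a non-empty set of cousin tests over one binary constructor. Then $\mathrm{Sat}(E)$ is decidable if and only if $E=\{11=21\}$ or $E=\{12=22\}$.*

*Proof.* These two sets are decidable by Theorem 19 and symmetry. Any other set contains $12=21$, or $11=22$, or both $11=21$ and $12=22$. Theorem 17 covers the first two cases, and Theorem 18 with $(u,v)=(1,2)$ covers the third. ∎

## 9 Outlook

Theorem 3 leaves out the sets $E$ whose graphs reach large treewidth only through large in-degree. By Theorem 19, some of them are decidable. No classification of these sets is claimed here.

For a single test whose sides end in different steps, the dichotomy always applies. The reduction of Section 7 uses many tests, so bounded treewidth might be decidable in this case. It also remains to be seen whether Theorem 3.1 extends to programs that may use the tests of $E$ negatively.
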